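\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Imitation Across Groups Prevents the Collapse of Cooperation\\ in the Optional Public Goods Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When players of the optional Public Goods Game imitate only members of their own group, cooperation may either settle at a fixed point or collapse along a heteroclinic cycle. We ask which of these outcomes survives if a fraction $\eps$ of role models is drawn from the whole population. We consider deterministic proportional imitation of mean payoffs, in the cyclic regime of the game, for any number of groups that each initially contain all three strategies. We prove that collapse is impossible for every $\eps>0$. Each trajectory converges to a fixed point, or else the groups synchronize on a closed orbit of the one-group model. All frequencies stay above $\exp(-K/\sqrt\eps)$, with $K$ independent of $\eps$, and the exponent $1/2$ is optimal for almost every initial state that collapses at $\eps=0$. The stabilizing effect of groups, in contrast, persists: fixed points obey one explicit stability criterion for all $\eps<1$. For weakly differentiated groups near equilibrium, we compute the critical $\eps$ that separates convergence from lasting oscillation.
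\end{abstract}

\maketitle

Why individuals pay for benefits that free riders also enjoy is one of the oldest questions of evolutionary game theory \cite{axelrod,hofbauer}. One answer is that they are free to leave. In the optional Public Goods Game (PGG) of Hauert and colleagues \cite{hauert1,hauert2}, cooperators are displaced by defectors, defectors by loners, and loners by cooperators. Under proportional imitation \cite{schlag}, a well-mixed population travels forever along a closed orbit.

Such neutral cycles are sensitive to who learns from whom. Hopkins showed that a heterogeneous population of learners can behave differently from each of its members \cite{hopkins}, and Masuda studied groups that play together but imitate separately \cite{masuda}. Bousseyroux, Z\'erah and Benzaquen brought separate imitation to the optional PGG \cite{bzb}. They found that the odds ratios between groups are conserved. Their numerical study of two groups shows that, depending on these ratios, the cycles either die out or grow into a heteroclinic cycle on the boundary of the simplex.

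The conservation laws behind both outcomes require perfectly sealed groups. Imitation between connected communities has been analyzed by Como, Fagnani and Zino \cite{cfz}, who characterized the fixed points and showed that, under proportional imitation, communities at rest need not have the same composition. Their global convergence theorem concerns potential games, and a later one allowing migration concerns two-strategy matrix games \cite{govaert}. Neither covers cyclic dominance.

Here we ask what happens \emph{when the groups leak}. One might expect any leak to make the groups identical in the end, and so to remove both regimes of Ref.~\cite{bzb}. We show that it removes only the collapse. Differences between groups erode only while players switch strategy. A growing oscillation therefore uses up the differences that drive it, whereas a damped one can stop before they are spent. This leads to a classification of all interior trajectories, a sharp bound on how rare cooperators become, and a formula for the critical leak near equilibrium.

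\paragraph*{Model.}
An infinite population is divided into $k\ge2$ groups of relative sizes $\alpha_i>0$, and $\av{b}=\sum_i\alpha_ib_i$ denotes an average over groups. Group $i$ contains fractions $p_i=(p_i^x,p_i^y,p_i^z)=(x_i,y_i,z_i)$ of cooperators, defectors and loners, and $p=(x,y,z)=\av{p_i}$. We only consider \emph{interior} states, where all $3k$ fractions are positive.

Games involve $m$ players drawn from the whole population, with unit cost, multiplication factor $r$ and loner payoff $\sigma$. The mean payoffs are \cite{hauert2,bzb}
\begin{equation}\label{pay}
\begin{aligned}
P^y&=\sigma z^{m-1}+\frac{rx}{1-z}\Bigl(1-\frac{1-z^m}{m(1-z)}\Bigr),\\
P^x&=P^y-f(z),\qquad P^z=\sigma,\\
f(z)&=1+(r-1)z^{m-1}-\frac{r(1-z^m)}{m(1-z)}.
\end{aligned}
\end{equation}
Throughout, we work in the cyclic regime
\begin{equation}
2<r<m,\qquad 0<\sigma<r-1 .
\end{equation}

A revising player picks a role model from the whole population with probability $\eps$, the \emph{leak}, and from their own group otherwise. They copy the model at a rate proportional to the positive part of the difference in mean payoffs. With $\tilde p_i=(1-\eps)p_i+\eps p$ and $a,b\in\{x,y,z\}$, this gives
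\begin{equation}\label{dyn}
\tau\frac{dp_i^a}{dt}=\sum_b\Bigl[p_i^b\tilde p_i^a(P^a-P^b)_+-p_i^a\tilde p_i^b(P^b-P^a)_+\Bigr].
\end{equation}
At $\eps=0$ this is the model of Ref.~\cite{bzb}. At $\eps=1$ the aggregate $p$ obeys the one-group replicator equation of Ref.~\cite{hauert2}. For $\eps>0$, Eq.~\eqref{dyn} is a nonsmooth system of dimension $2k$ belonging to the class of Ref.~\cite{cfz}.

\paragraph*{Analytical Results.}
Let
\begin{equation}
\phi=\frac{x}{1-z},\quad g=(r-1)\phi-\sigma,\quad F=\frac{f(z)}{1-z^{m-1}}.
\end{equation}
The equations $g=F=0$ have a unique solution $p^*=(x^*,y^*,z^*)$. For every $\eps$, the interior fixed points are exactly the states with $p=p^*$ (see Section~A in SI). The odds ratios
\begin{equation}\label{q}
q^{ij}_{ab}=\frac{p_i^ap_j^b}{p_i^bp_j^a}
\end{equation}
are the constants of motion of the sealed model. With a leak they vary, but the \emph{heterogeneity}
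\begin{equation}
\delta=\max_{i,j,a,b}q^{ij}_{ab}-1
\end{equation}
never increases (Section~B).

We begin with local stability. Define
\begin{equation}\label{S}
S=\frac{\av{y_iz_i}}{y}-\frac{\av{x_iz_i}}{x}.
\end{equation}
This is the share of loners in the group of a typical defector, minus their share in the group of a typical cooperator.

\begin{theorem}\label{t:stab}
Let $0\le\eps<1$. An interior fixed point with $S>0$ is Lyapunov stable, and every trajectory starting near it converges exponentially to a nearby fixed point. One with $S<0$ is unstable, and no nonstationary trajectory converges to it. If the sealed trajectory from some initial state converges to an interior fixed point with $S>0$, then the trajectory from that state converges to a fixed point for all small $\eps$.
\end{theorem}

The proof is in Section~C. For two groups,
\begin{equation}
S=\frac{\alpha_1\alpha_2}{xy}\,(x_1y_2-x_2y_1)(z_2-z_1).
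\end{equation}
The second branch of the stability boundary, obtained numerically in Ref.~\cite{bzb}, is therefore the curve $z_1^*=z_2^*$. The leak moves neither branch.

The global picture, however, changes at once. Say that a trajectory \emph{collapses} if $\inf_{t\ge0}\min(x,y,z)=0$.

\begin{theorem}\label{t:floor}
(a) For each interior initial state there is a constant $K$ such that, for all $0<\eps\le1$, all $t\ge0$ and all $i,a$,
\begin{equation}\label{floor}
p_i^a(t)\ge e^{-K/\sqrt\eps}.
\end{equation}
(b) The set of initial states that collapse at $\eps=0$ has nonempty interior. For Lebesgue-almost every state in this set, there is $c>0$ such that, for all small $\eps>0$,
\begin{equation}
\inf_{t\ge0}x(t)\le e^{-c/\sqrt\eps}.
\end{equation}
\end{theorem}

The proof is in Sections~D and~E. Although the troughs can be deep, only two kinds of long-term behavior remain.

\begin{theorem}\label{t:two}
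Let $0<\eps\le1$. For every interior initial state, exactly one of the following holds.

(i) The trajectory converges to an interior fixed point.

(ii) There is a nonconstant interior periodic solution $\hat p(t)$ of the one-group replicator equation such that $p_i(t)-\hat p(t)\to0$ exponentially fast for every $i$.
\end{theorem}

The proof is in Section~F. To decide between (i) and (ii), we need a measure of the oscillation. Set
\begin{equation}
\theta=\ln\frac{x\,y^*}{y\,x^*},\qquad \zeta=\ln\frac{(1-z)z^*}{z(1-z^*)} .
\end{equation}
Then $g$ is an increasing function of $\theta$, $F$ is an increasing function of $\zeta$, and
\begin{equation}\label{H}
H=\int_0^\theta g\,d\theta'+\int_0^\zeta F\,d\zeta'
\end{equation}
is the first integral of the one-group model \cite{hauert2}. We call $\sqrt{2H}$ the \emph{amplitude}. The differences between groups are described by
\begin{equation}\label{uv}
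u_i=\frac{x_i}{x}-\frac{y_i}{y},\qquad v_i=\frac{z-z_i}{z(1-z)},
\end{equation}
which measure excess cooperation and excess participation. They satisfy $\av u=\av v=0$ and $S=z(1-z)\av{uv}$. Together with $p$ they determine the state.

The following constants are all evaluated at $p^*$. Let $\gamma=dg/d\theta$, $\beta=dF/d\zeta$, and
\begin{equation}\label{const}
\begin{gathered}
\chi=(1-z)\bigl[z\gamma-\phi(1-\phi)\beta\bigr],\qquad G_{xy}=\tfrac1\pi\sqrt\beta,\\
G_{xz}=\tfrac1\pi\sqrt{\gamma+(1-\phi)^2\beta},\quad
G_{yz}=\tfrac1\pi\sqrt{\gamma+\phi^2\beta}.
\end{gathered}
\end{equation}
Section~A shows that $\chi>0$. With $\Delta=G_{yz}-G_{xz}$, put
\begin{equation}\label{N}
\begin{gathered}
N=\begin{pmatrix}n_1&-z\Delta\\-\phi(1-\phi)\Delta&n_2\end{pmatrix},\\
n_1=(1-z)G_{xy}+z\bigl[(1-\phi)G_{xz}+\phi G_{yz}\bigr],\\
n_2=\phi G_{xz}+(1-\phi)G_{yz}.
\end{gathered}
\end{equation}
Given $U^0,V^0\in\mathbb R^k$ with zero average, let $(U_i^\lambda,V_i^\lambda)^\top=e^{-\lambda N}(U^0_i,V^0_i)^\top$ and
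\begin{equation}
\Phi(\lambda)=\frac\chi2\int_0^\lambda\av{U^{\lambda'}V^{\lambda'}}\,d\lambda',\qquad \Phi^*=\sup_{\lambda\ge0}\Phi(\lambda).
\end{equation}

\begin{theorem}\label{t:crit}
Fix $U^0,V^0$ as above, $R_0>0$ and $0<\eps<1$. Start from a state with $u=\mu U^0$, $v=\mu V^0$ and amplitude $\mu^2R_0$, and let
\begin{equation}\label{crit}
\eps_c=\frac{\Phi^*}{\Phi^*+R_0}.
\end{equation}
If $\eps<\eps_c$, outcome (i) occurs for all small $\mu>0$. If $\eps>\eps_c$, outcome (ii) occurs for all small $\mu>0$, and the limiting orbit has amplitude
\begin{equation}
\mu^2\Bigl[R_0-\frac{1-\eps}{\eps}\,\Phi(\infty)+o(1)\Bigr]\quad\text{as }\mu\to0 .
\end{equation}
\end{theorem}

The proof is in Section~G. For $\sigma=(r-1)/2$ one has $\Delta=0$, and simply $\Phi^*=\chi\av{U^0V^0}_+/[2(n_1+n_2)]$.

\paragraph*{Discussion.}
With sealed groups, heterogeneity is a fixed parameter. With a leak it is a finite resource. Theorem~\ref{t:crit} says how much this resource buys: differences of size $\mu$ can absorb an oscillation of amplitude up to $\mu^2\Phi^*(1-\eps)/\eps$, to leading order. If the initial oscillation is small enough and $\Phi^*>0$, then $\eps_c$ is close to $1$. A slight preference for role models in one's own group then suffices for convergence.

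The square root in Theorem~\ref{t:floor} has a simple origin. Near the boundary, $H$ is comparable to the logarithm of the inverse of the smallest frequency. In the collapsing regime each turn around the simplex adds a roughly constant amount to $H$, and lasts a time proportional to $H$ on a suitable clock. Thus $n$ turns take a time of order $n^2$. Since the heterogeneity survives for a time of order $1/\eps$, the growth stops after about $\eps^{-1/2}$ turns.

A leak can also \emph{create} convergence. If $\sigma>(r-1)/2$, then $\Delta>0$, and erosion tends to align excess cooperation with excess participation. There are then initial states that reach an interior fixed point with a suitable leak but not without one (end of Section~G).

Two features of the model matter here. First, players compare mean payoffs, as in the flow derivation in Section~A of Ref.~\cite{bzb}, so switching stops at equilibrium. Comparing single-round payoffs, or using a Fermi rule, would keep players switching. When all switching rates are strictly positive, connected groups have identical compositions at every fixed point \cite[Theorem~1]{cfz}, so the fixed points with $S>0$ are lost. Second, the population is infinite. The bound~\eqref{floor} does not by itself control extinction by demographic noise.

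In summary, within this model the collapse found for group-level imitation requires perfect isolation, while the stabilization does not. Part of the mechanism is independent of the game, as explained at the end of the SI. Leaks that follow a general network, and the boundary between outcomes (i) and (ii) far from equilibrium, remain open.

\clearpage
\onecolumngrid

\section*{Supplemental material}

The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the game, the group sizes and an upper bound for $\delta(0)$. Any other dependence is stated. For a vector $w$ we write $\osc w=\max_aw^a-\min_aw^a$.

\subsection{A: equations for the aggregate}

\emph{Payoffs.} Let $n-1$ be binomial with parameters $m-1$ and $1-z$. Since $\mathbb E[1/n]=(1-z^m)/(m(1-z))$, we have
\begin{equation}\label{Fform}
F=1-r\,\mathbb E\Bigl[\frac1n\Bigm|n\ge2\Bigr],\qquad
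(1-z)(1-F)=\frac rm\Bigl[1-\frac{m-1}{z^{-1}+\dots+z^{-(m-1)}}\Bigr].
\end{equation}
The conditional law of $n$ is an exponential family with natural parameter $\zeta$, and it is nondegenerate because $m\ge3$. Hence $dF/d\zeta=-r\operatorname{Cov}(1/n,n\mid n\ge2)>0$. As a function of $z$, $F$ is analytic on $[0,1]$ and decreases from $1-r/m>0$ to $1-r/2<0$. Likewise $g$ increases with $\phi$ from $-\sigma<0$ to $r-1-\sigma>0$. So $p^*$ exists and is unique, and $H$ is strictly convex in $(\theta,\zeta)$, with minimum $0$ at the origin and linear growth at infinity.

The second expression in \eqref{Fform} decreases in $z$. Differentiating it at $z^*$, where $F=0$, gives $(1-z)\,dF/dz\ge-1$. Since $\gamma=(r-1)\phi(1-\phi)$ and $\beta=-z(1-z)\,dF/dz$, we obtain at $p^*$
\begin{equation}
\chi=z(1-z)\phi(1-\phi)\Bigl[r-1+(1-z)\frac{dF}{dz}\Bigr]\ge z(1-z)\phi(1-\phi)(r-2)>0 .
\end{equation}

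\emph{Change of time.} Eq.~\eqref{pay} can be written $P^a=\sigma+(1-z^{m-1})\Pi^a$, with
\begin{equation}\label{Pi}
\Pi^x=g-(1-\phi)F,\qquad \Pi^y=g+\phi F,\qquad \Pi^z=0 .
\end{equation}
We use the time $s$ defined by $ds=(1-z^{m-1})\,dt/\tau$, and a dot denotes $d/ds$. This replaces $P$ by $\Pi$ and $\tau$ by $1$ in \eqref{dyn}. The vector field is locally Lipschitz in the interior. As $\Pi$ is bounded, $\dot p_i^a\ge-Kp_i^a$, so solutions stay interior for all finite $s$. Consequently $s$ and $t$ tend to infinity together.

\emph{Dynamics.} Put
\begin{equation}
\xi_i^a=\frac{p_i^a}{p^a},\qquad \overline\Pi=\sum_ap^a\Pi^a,\qquad e_i=\sum_a(p_i^a-p^a)\Pi^a,\qquad \nu_{ab}=p^b(\Pi^a-\Pi^b)_+ .
\end{equation}
Dividing \eqref{dyn} by $p_i^a$ gives
\begin{equation}\label{logi}
\frac{d}{ds}\ln p_i^a=\Pi^a-\overline\Pi-(1-\eps)e_i+\eps\sum_b\nu_{ab}\Bigl(\frac{\xi_i^b}{\xi_i^a}-1\Bigr).
\end{equation}
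Multiply by $\alpha_i\xi_i^a$ and sum over $i$. Since $\av{\xi^a}=1$ for all $a$,
\begin{equation}\label{logp}
\frac{d}{ds}\ln p^a=\Pi^a-\overline\Pi-(1-\eps)\av{\xi^ae}.
\end{equation}
Averaging $p_i^ap_j^b\le(1+\delta)p_i^bp_j^a$ over $j$ gives $\xi_i^a\le(1+\delta)\xi_i^b$. Together with $\sum_ap^a\xi_i^a=1$, this yields
\begin{equation}\label{xi}
(1+\delta)^{-1}\le\xi_i^a\le1+\delta,\qquad |\xi_i^a-\xi_i^b|\le\delta,\qquad |e_i|\le\delta\osc\Pi .
\end{equation}

Now let $A=\phi(1-\phi)(1-z)$ and $B=z(1-z)$. From \eqref{uv} and \eqref{Pi},
\begin{equation}
u=\xi^x-\xi^y,\qquad v=\phi\,\xi^x+(1-\phi)\xi^y-\xi^z,\qquad e=Bgv-AFu .
\end{equation}
In particular $|u_i|,|v_i|\le\delta$. Eq.~\eqref{logp} gives $\dot\theta=-F-(1-\eps)\av{ue}$ and $\dot\zeta=g-(1-\eps)\av{ve}$, that is,
\begin{equation}\label{plane}
\dot\theta=-\omega_1F-\kappa Bg,\qquad \dot\zeta=\omega_2g+\kappa AF,
\end{equation}
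where
\[
\omega_1=1-(1-\eps)A\av{u^2},\qquad \omega_2=1-(1-\eps)B\av{v^2},\qquad \kappa=(1-\eps)\av{uv}.
\]
With $X=\av{(gu+Fv)u}$ and $Y=\av{(gu+Fv)v}$, it follows that
\begin{equation}\label{Hdot}
\dot H=-(1-\eps)\av{(gu+Fv)e}=(1-\eps)(AFX-BgY).
\end{equation}

\emph{Positivity.} The following is a form of the positive definiteness of aggregated learning dynamics \cite{hopkins}. Fix the state, and let $g,F$ in \eqref{Pi} be arbitrary real numbers. The variance of $\Pi$ under $p$ is $AF^2+Bg^2$, and its between-group part is $\av{e^2}$. The variance under $p_i$ is at least $(1+\delta)^{-1}$ times that under $p$, because $p_i\ge p/(1+\delta)$. The law of total variance therefore gives
\[
\omega_1AF^2+2\kappa ABgF+\omega_2Bg^2=AF^2+Bg^2-(1-\eps)\av{e^2}\ge\frac{AF^2+Bg^2}{1+\delta}.
\]
Hence
\begin{equation}\label{pos}
(1+\delta)^{-1}\le\omega_1,\omega_2\le1,\qquad \omega_1\omega_2>\kappa^2AB .
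\end{equation}
By \eqref{plane} and \eqref{pos}, a fixed point must have $g=F=0$. Conversely, all payoffs are then equal and \eqref{dyn} vanishes.

\subsection{B: erosion of the heterogeneity}

Fix two groups $i,j$ and set
\[
w^a=\frac{p_i^a}{p_j^a}\exp\Bigl((1-\eps)\int_0^s(e_i-e_j)\,ds'\Bigr),
\]
so that $q^{ij}_{ab}=w^a/w^b$. Subtracting the equations \eqref{logi} for $i$ and $j$ gives
\begin{equation}\label{cons}
\dot w^a=\sum_bM_{ab}(w^b-w^a),\qquad M_{ab}=\eps\,\nu_{ab}\,\frac{\xi_j^b}{\xi_j^a}\ge0 .
\end{equation}
Thus $\max w$ is nonincreasing and $\min w$ is nondecreasing. Since $\delta$ is the maximum over pairs $(i,j)$ of $\osc w/\min w$, it is nonincreasing. (The quantity $\ln(1+\delta)$ is the diameter of the set of groups in Hilbert's projective metric, so this is an instance of Birkhoff's contraction principle \cite{birkhoff}.) Moreover, if $\osc w$ shrinks by some factor for every pair, then $\delta$ shrinks by at least that factor. By \eqref{xi},
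\begin{equation}\label{Mb}
c\,\eps\nu_{ab}\le M_{ab}\le K\eps\nu_{ab},\qquad |\dot q^{ij}_{ab}|\le K\eps .
\end{equation}

Along a given trajectory, \eqref{cons} is a linear equation, and its propagator $T$ over a time interval is a stochastic matrix. Let $\Lambda=\max_a\sum_bM_{ab}$. The vector $e^{\int\Lambda}w$ solves a linear system with nonnegative coefficients whose off-diagonal entries are the $M_{ab}$. Hence
\begin{equation}\label{prop}
T_{aa}\ge e^{-\int\Lambda},\qquad T_{ab}\ge e^{-\int\Lambda}\int M_{ab}\quad(a\ne b).
\end{equation}
We shall combine this with Dobrushin's inequality \cite{seneta}: if any two rows of a stochastic matrix $T$ have a column in which both entries are at least $d$, then $\osc(Tw)\le(1-d)\osc w$.

\subsection{C: proof of Theorem~\ref{t:stab}}

Write $Z=(\theta,\zeta)^\top$. Since $g/\theta$ and $F/\zeta$ extend continuously to $0$, Eq.~\eqref{plane} reads $\dot Z=JZ$, where the matrix $J$ depends continuously on the state and on $\eps$. At a fixed point,
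\[
J=\begin{pmatrix}-\kappa B\gamma&-\omega_1\beta\\ \omega_2\gamma&\kappa A\beta\end{pmatrix},\qquad
\det J=\beta\gamma(\omega_1\omega_2-\kappa^2AB)>0,\qquad
\tr J=-(1-\eps)\frac{\chi S}{B}.
\]
In this section constants also depend on the fixed point and on the value of $\eps$ around which we work.

If $S>0$, both eigenvalues have negative real part. There is then a positive definite quadratic form $Q$ such that $\frac{d}{ds}Q(Z)\le-cQ(Z)$ on a neighborhood of the fixed point, and also for all nearby values of $\eps$. While the trajectory remains in this neighborhood, $|Z(s)|\le K|Z(0)|e^{-cs}$. By \eqref{dyn} the speed of the full state is at most $K|Z|$, so the length of its path is at most $K|Z(0)|$. A trajectory starting close enough therefore never leaves, and it converges exponentially to a fixed point within distance $K|Z(0)|$ of its start. Here $s$ and $t$ are comparable.

These estimates are uniform for $\eps$ near $0$. Continuous dependence on $\eps$ over a finite time interval then gives the last assertion of the theorem.

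If $S<0$, the same construction applied to $-J$ gives $\frac{d}{ds}Q(Z)\ge cQ(Z)$ on a neighborhood. A nonstationary trajectory has $Z\ne0$ at all times, so it cannot remain in that neighborhood. \done

\subsection{D: proof of Theorem~\ref{t:floor}(a)}

Write $(\theta,\zeta)=\rho(\cos\psi,\sin\psi)$. For $\rho\ge1$ we have $c\rho\le H\le K\rho$. A \emph{turn} is a time interval $[s_0,s_1]$ over which $\psi$ increases by $2\pi$.

\begin{lemma}\label{l:turn}
There is a constant $h_0$ such that the following holds for all $\eps\in[0,1]$. If $h=H(s_0)\ge h_0$, then a turn $[s_0,s_1]$ is completed, and on it
\begin{equation}\label{turn}
\frac ch\le\dot\psi\le\frac Kh,\qquad
\int_{s_0}^{s_1}\bigl(e^{-|\theta|/2}+e^{-|\zeta|/2}\bigr)ds\le K,\qquad
|H-h|\le K\delta(s_0)^2 .
\end{equation}
Moreover $\delta(s_1)\le(1-c\eps)\delta(s_0)$. If $\eps h\le1$, then $\delta(s_1)\le(1-c\eps h)\delta(s_0)$.
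\end{lemma}

\pf We have $A\le Ke^{-|\theta|}$ and $B\le Ke^{-|\zeta|}$, as well as $\theta g\ge c|\theta|-K$ and $\zeta F\ge c|\zeta|-K$. By \eqref{plane},
\[
\rho^2\dot\psi=\omega_2\,\theta g+\omega_1\,\zeta F+\kappa(\theta AF+\zeta Bg).
\]
The last term is bounded, so \eqref{pos} gives $c/\rho\le\dot\psi\le K/\rho$ for large $\rho$. As long as $h/2\le H\le2h$ and $\psi\le\psi(s_0)+2\pi$, the integral in \eqref{turn} is therefore at most
\[
Kh\int_0^{2\pi}\bigl(e^{-ch|\cos\psi|}+e^{-ch|\sin\psi|}\bigr)d\psi\le K .
\]
By \eqref{Hdot}, $|\dot H|\le K\delta^2(A+B)$, so $|H-h|\le K\delta(s_0)^2$ during this time. For large $h_0$, $H$ cannot reach $h/2$ or $2h$ before the turn is complete. This proves \eqref{turn}.

Next consider the part of the turn where $\theta>0$ and $|\zeta|\le\zeta_0$, for a small fixed $\zeta_0$. It covers an angle of at least $c/h$, so it lasts at least $c$ in total. There $g$ is close to $r-1-\sigma$, $F$ is close to $0$ and $z$ is close to $z^*$. Hence $\nu_{xz},\nu_{yz}\ge c$. By \eqref{cons} and \eqref{Mb}, almost everywhere on this part,
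\[
\frac{d}{ds}\max w\le-c\eps(\max w-w^z),\qquad \frac{d}{ds}\min w\ge c\eps(w^z-\min w).
\]
So $\osc w$ decays at rate at least $c\eps$ there, which proves the first contraction estimate.

Finally consider the three sectors of half-width $\pi/12$ around $\psi=-\pi/4$, $\pi/4$ and $3\pi/4$. The turn spends a time at least $ch$ in each. As $h\to\infty$, the population in these sectors consists almost entirely of loners, cooperators and defectors, respectively. By \eqref{Pi}, uniformly on the respective sectors,
\[
\nu_{xz}\to r-1-\sigma,\qquad \nu_{yx}\to1-r/m,\qquad \nu_{zy}\to\sigma .
\]
The integrals of $M_{xz}$, $M_{yx}$ and $M_{zy}$ over the turn are thus at least $c\eps h$, while $\int\Lambda\le K\eps h$. If $\eps h\le1$, Eq.~\eqref{prop} shows that $T_{xz}$, $T_{yx}$, $T_{zy}$ and the diagonal entries of $T$ are all at least $c\eps h$. Any two rows then share a column with entries at least $c\eps h$, and Dobrushin's inequality gives the second estimate. \done

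Now let $h_1=\max(h_0,H(0))$, and suppose that $H(s)>h_1$. Go back to the last time before $s$ at which $H=h_1$, and divide the interval from then to $s$ into complete turns followed by an incomplete one. Let $h_n\ge h_1$ and $\delta_n$ be the values of $H$ and $\delta$ at the start of the $n$th turn. For each complete turn, Lemma~\ref{l:turn} gives
\begin{align}
h_{n+1}-h_n&\le K\delta_n^2\le\frac K\eps(\delta_n^2-\delta_{n+1}^2),\label{tel1}\\
h_{n+1}^2-h_n^2&\le Kh_n\delta_n^2\le\frac K\eps(\delta_n^2-\delta_{n+1}^2)\qquad\text{if }\eps h_n\le1 .\label{tel2}
\end{align}
Summing \eqref{tel2} gives $h_{n+1}^2\le h_1^2+K/\eps$, provided that $\eps h_j\le1$ for all $j\le n$. For $\eps$ below some $\eps_0>0$ this bound is at most $\eps^{-2}$, so the proviso holds by induction. For $\eps\ge\eps_0$, summing \eqref{tel1} gives $h_{n+1}\le h_1+K/\eps_0$. The incomplete turn adds at most $K$.

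In both cases $\sup_sH\le K\eps^{-1/2}$, where $K$ now depends on the initial state. Since $p_i^a\ge p^a/(1+\delta(0))\ge c\,e^{-|\theta|-|\zeta|}$, Eq.~\eqref{floor} follows. \done

\subsection{E: proof of Theorem~\ref{t:floor}(b)}

\emph{Coordinates.} Let $q$ be the list of the ratios $q^{i1}_{az}$ with $i\ge2$ and $a\in\{x,y\}$. Then $(q,p_1)$ are analytic coordinates on the interior states, with $q\in(0,\infty)^{2k-2}$ and
\begin{equation}\label{chart}
p_i^a=\frac{q^{i1}_{az}\,p_1^a}{D_i},\qquad
\xi_i^a=\frac{q^{i1}_{az}/D_i}{\sum_j\alpha_jq^{j1}_{az}/D_j},\qquad
D_i=\sum_bq^{i1}_{bz}\,p_1^b .
\end{equation}
These formulas remain analytic when $p_1$ lies on the boundary of the simplex, and $p$ always has the same support as $p_1$. Along a closed edge containing strategy $a$, the map $p_1^a\mapsto p^a$ sends $[0,1]$ onto itself with positive derivative. So on each closed edge $\xi$ is an analytic function of $(q,p)$. If interior states satisfy $q\to q_0$ while $p$ tends to a point of an edge, then by compactness $\xi$ tends to the corresponding edge value.

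We label the three edges by $z=0$, $\phi=0$ and $\phi=1$, and define
\begin{equation}\label{Gamma}
\Gamma(q)=\int_0^1\frac{X}{\omega_1}\Big|_{z=0}d\phi+\int_0^1\Bigl(\frac{Y}{\omega_2}\Big|_{\phi=0}-\frac{Y}{\omega_2}\Big|_{\phi=1}\Bigr)dz ,
\end{equation}
with $\omega_1,\omega_2$ taken at $\eps=0$. By \eqref{pos} the denominators do not vanish, so $\Gamma$ is real analytic. It is the gain of $H$ per turn near the boundary, in the following sense.

\begin{lemma}\label{l:gain}
For every $q_0$ and $\eta>0$ there is $\iota>0$ with the following property. If $\eps\le\iota$, if a turn starts at $\psi\equiv\pi/4$ with $h\ge1/\iota$, and if $|q-q_0|\le\iota$ throughout the turn, then $|H(s_1)-h-\Gamma(q_0)|\le\eta$.
\end{lemma}

\pf Fix a large $L$. Where both $|\theta|>L$ and $|\zeta|>L$, we have $|\dot H|\le Ke^{-L/2}(e^{-|\theta|/2}+e^{-|\zeta|/2})$. By \eqref{turn}, this region contributes at most $Ke^{-L/2}$.

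Now let $\iota\to0$ with $L$ fixed. In the strip $|\zeta|\le L$ we have $|\theta|\to\infty$ and $A\to0$, so $\dot\zeta=\omega_2g+o(1)$ is bounded away from zero. In the strip $|\theta|\le L$ we have $B\to0$, and $\dot\theta=-\omega_1F+o(1)$ is bounded away from zero. The rest of the turn therefore consists of four monotone crossings of these strips, each of bounded duration. We evaluate them with \eqref{Hdot}, using $\dot\phi=\phi(1-\phi)\dot\theta$ and $\dot z=-B\dot\zeta$.
\begin{itemize}
\item Near $\psi=\pi/2$: $z\to0$, $\phi$ decreases, and $dH/d\phi=-X/\omega_1+o(1)$.
\item Near $\psi=\pi$: $\phi\to0$, $z$ increases, and $dH/dz=Y/\omega_2+o(1)$.
\item Near $\psi=3\pi/2$: $z\to1$, so $A,B\to0$ and the contribution is $o(1)$.
\item Near $\psi=2\pi$: $\phi\to1$, $z$ decreases, and $dH/dz=Y/\omega_2+o(1)$.
\end{itemize}
Their sum tends to \eqref{Gamma} at $q_0$, with the integrals restricted to $|\theta|\le L$ and $|\zeta|\le L$. The integrands are bounded, so the omitted parts are at most $Ke^{-L}$. It suffices to choose first $L$ and then $\iota$. \done

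\emph{$\Gamma$ takes positive values.} Take $q^{i1}_{xz}=1$ and $q^{i1}_{yz}=e^{\mu d_i}$, where $d_1=0$ and $d$ is not constant. Then $\xi^x=\xi^z$, so
\[
v=-(1-\phi)u,\qquad X=\bigl(g-(1-\phi)F\bigr)\av{u^2},\qquad Y=-(1-\phi)X .
\]
As $\mu\to0$, uniformly on the edges, $u_i=-\mu(d_i-\av d)+O(\mu^2)$ and $\omega_{1},\omega_2=1+O(\mu^2)$. Hence
\[
\Gamma=\mu^2\av{(d-\av d)^2}\Bigl[\frac{r-1}{2}-\frac12\Bigl(1-\frac rm\Bigr)+\int_0^1F\,dz\Bigr]+O(\mu^3).
\]
Since $F\ge1-r/2$, the bracket is at least $r/(2m)$. So $\Gamma(q_0)>0$ for some $q_0$. Being analytic, $\Gamma$ vanishes only on a null set.

\emph{Sealed groups.} At $\eps=0$, $q$ is constant, and collapse means $\sup_sH=\infty$. Suppose that $\Gamma(q_0)>0$, that $q$ is close to $q_0$ and that $H$ is large. The trajectory reaches $\psi\equiv\pi/4$ with a bounded change of $H$, and then gains at least $\Gamma(q_0)/2$ on every turn. This gives an open set of collapsing states. If instead $\Gamma(q)<0$, every sufficiently high turn starting at $\psi\equiv\pi/4$ lowers $H$, and $H$ varies by at most $K$ within a turn, so $H$ is bounded. Thus almost every collapsing state has $\Gamma(q)>0$.

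\emph{Small leak.} Fix a collapsing state whose ratios $q_0$ satisfy $\Gamma(q_0)>0$, and let constants depend on it. Take $\iota$ from Lemma~\ref{l:gain} with $\eta=\Gamma(q_0)/2$, small enough that $1/\iota\ge h_0$. By continuous dependence on $\eps$ and Lemma~\ref{l:turn}, for all small $\eps$ the trajectory reaches $\psi\equiv\pi/4$ at a time $s\le K$, with $1/\iota\le H\le K$.

By \eqref{Mb}, $|q-q_0|\le\iota$ up to time $c/\eps$. Until then each turn raises $H$ by an amount between $\Gamma(q_0)/2$ and $3\Gamma(q_0)/2$. By \eqref{turn} the $n$th turn lasts at most $Kn$. So at least $c\,\eps^{-1/2}$ turns are completed by time $c/\eps$, and $H$ reaches $c\,\eps^{-1/2}$. The next turn passes through $\psi\equiv\pi$, where $\theta=-\rho\le-c\,\eps^{-1/2}$. At that moment $x\le\phi\le Ke^{\theta}$, which proves the claim. \done

\subsection{F: proof of Theorem~\ref{t:two}}

In this section constants also depend on $\eps$ and on the trajectory. Let
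\begin{equation}
\ell(s)=\int_0^s\osc\Pi\,ds'
\end{equation}
be the accumulated payoff spread. The next lemma uses the idea of balance across cuts from consensus theory \cite{ht,mh}. Here the balance comes from the conservation of players. We state it for any number $n$ of strategies.

\begin{lemma}\label{l:erode}
If $\eps>0$ and all $p_i^a$ stay bounded away from $0$, then $\delta(s)\le Ke^{-c\,\ell(s)}$.
\end{lemma}

\pf The total flux of players from strategy $b$ to strategy $a$ is $\av{p_i^b\tilde p_i^a}(\Pi^a-\Pi^b)_+$. Both this flux and $M_{ab}$ lie between $c(\Pi^a-\Pi^b)_+$ and $K(\Pi^a-\Pi^b)_+$.

Let $E$ be a nonempty proper subset of the strategies. Then $\sum_{b\in E,\,a\notin E}|\Pi^a-\Pi^b|\ge\osc\Pi$. This is clear if a best and a worst strategy lie on opposite sides. Otherwise it follows from the triangle inequality through any strategy on the other side.

On a time interval over which $\ell$ increases by $L$, the integrated fluxes into and out of $E$ thus add up to at least $cL$. They differ by at most $1$, because their difference is the change in $\sum_{b\in E}p^b$. Fix $L$ so large that the flux out of every such $E$ is at least $1$. On the interval we also have $\int\Lambda\le KL$. By \eqref{prop}, its propagator has diagonal entries at least $c$, and for every $E$ there are $a\notin E$ and $b\in E$ with $T_{ab}\ge c$.

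Fix a column $b_0$ and start with $E=\{b_0\}$. Each successive interval adds at least one row to the set of rows in which the accumulated propagator is bounded below in column $b_0$. After $n-1$ intervals the whole column is at least $c^{\,n-1}$. By Dobrushin's inequality, $\delta$ shrinks by a fixed factor each time $\ell$ increases by $(n-1)L$. \done

By Theorem~\ref{t:floor}(a) the trajectory stays in a compact set of interior states. So Lemma~\ref{l:erode} applies, and $s$ and $t$ are comparable.

Suppose first that $\ell(\infty)<\infty$. Since $|\dot p_i^a|\le K\dot\ell$, the state converges. At the limit $\osc\Pi=0$, since otherwise $\ell$ would diverge. This is outcome (i).

Suppose now that $\ell(\infty)=\infty$. Then $\delta\to0$, so $p_i-p\to0$. By \eqref{xi} and \eqref{Hdot}, $|\dot H|\le K\delta^2\dot\ell\le Ke^{-c\ell}\dot\ell$, so $H$ has a limit $H_\infty$. If $H_\infty=0$, every $p_i$ tends to $p^*$, which is again outcome (i).

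If $H_\infty>0$, then $\dot\ell\ge c$ for large $s$, because $\osc\Pi$ vanishes only at $p^*$. Hence $\delta$ and $H-H_\infty$ are $O(e^{-ct})$. By \eqref{logp}, $p$ solves the one-group replicator equation up to an error $O(e^{-ct})$. The orbits of that equation are the closed level curves of $H$. Near the curve $H=H_\infty$ there are therefore smooth coordinates $(H,\vartheta)$, with $\vartheta$ an angle, in which the one-group equation reads $dH/dt=0$, $d\vartheta/dt=\Omega(H)>0$. Along our trajectory,
\[
\frac{d\vartheta}{dt}=\Omega(H_\infty)+O(e^{-ct}).
\]
Thus $\vartheta-\Omega(H_\infty)t$ converges exponentially, which is outcome (ii). The two outcomes are clearly incompatible. \done

\subsection{G: proof of Theorem~\ref{t:crit}}

We use first-order averaging \cite{svm} on bounded intervals of slow time, followed by a separate argument for infinite time. Constants may depend on $\eps$, $R_0$, $U^0$ and $V^0$, but not on $\mu$.

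Put $R=\sqrt{2H}/\mu^2$ and $W=(U,V)=(u,v)/\mu$. We use the norm $|W|^2=\av{A^*U^2+B^*V^2}$, where $A^*$ and $B^*$ are the values at $p^*$. The matrix $N$ acts on each pair $(U_i,V_i)$. It is self-adjoint for this norm, since $Az=B\phi(1-\phi)$. It is positive definite, since $n_1,n_2>0$ and
\[
n_1n_2>z\phi(1-\phi)(G_{xz}^2+G_{yz}^2)\ge z\phi(1-\phi)\Delta^2 .
\]
In particular $\Phi(\infty)$ and $\Phi^*$ are finite.

\emph{One revolution.} Let $\vartheta$ be the polar angle of $(\sqrt\gamma\,\theta,\sqrt\beta\,\zeta)$. Uniformly for bounded $(R,W)$ with $R>0$, we have $p=p^*+O(\mu^2)$ and
\[
g=\mu^2R\bigl(\sqrt\gamma\cos\vartheta+O(\mu^2)\bigr),\qquad
F=\mu^2R\bigl(\sqrt\beta\sin\vartheta+O(\mu^2)\bigr),\qquad
\dot\vartheta=\sqrt{\beta\gamma}+O(\mu^2).
\]
Dividing \eqref{Hdot} by $2H$ gives
\[
\frac{d\ln R}{ds}=-(1-\eps)\mu^2\Bigl\langle\bigl(\sqrt\gamma\,U\cos\vartheta+\sqrt\beta\,V\sin\vartheta\bigr)\bigl(B^*\sqrt\gamma\,V\cos\vartheta-A^*\sqrt\beta\,U\sin\vartheta\bigr)\Bigr\rangle+O(\mu^4|W|^2).
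\]
The mean of the bracket over $\vartheta$ is $\chi\av{UV}/2$.

Next subtract \eqref{logp} from \eqref{logi}. Using $\xi=1+O(\mu)$, $\av e=0$ and $e=O(\mu^3R|W|)$, we get
\[
\dot\xi_i^a=\eps\sum_b\nu_{ab}(\xi_i^b-\xi_i^a)-(1-\eps)e_i+O(\mu^4R|W|).
\]
The term $e_i$ does not depend on $a$, so it cancels in $\dot u$ and $\dot v$. The derivative $\dot v$ also contains $\dot\phi\,u$, whose leading part is proportional to $\sin\vartheta$ and has mean zero.

The mean of $(a_1\cos\vartheta+a_2\sin\vartheta)_+$ is $\sqrt{a_1^2+a_2^2}/\pi$. So the mean of $\nu_{ab}$ is $\mu^2R\,(p^bG_{ab}+O(\mu^2))$, with $G_{ba}=G_{ab}$ and $p$ evaluated at $p^*$. Since $\xi^x-\xi^z=v+(1-\phi)u$ and $\xi^y-\xi^z=v-\phi u$, the linear map $\xi^a\mapsto\sum_bp^bG_{ab}(\xi^b-\xi^a)$ acts on $(u,v)$ as $-N$.

During one revolution of $\vartheta$, $\ln R$ changes by $O(\mu^2)$ and $W$ by $O(\mu^2|W|)$, so both may be frozen when integrating. With $\eta=2\pi\mu^2/\sqrt{\beta\gamma}$, one revolution therefore acts as
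\begin{equation}\label{map}
\ln R\mapsto\ln R-\eta\Bigl[\frac{1-\eps}{2}\chi\av{UV}+O(\mu|W|^2)\Bigr],\qquad
W\mapsto W-\eta R\bigl[\eps NW+O(\mu|W|)\bigr].
\end{equation}

\emph{The averaged system.} Up to the error terms, \eqref{map} is the Euler scheme with step $\eta$ for
\begin{equation}\label{avg}
(\ln R)'=-\frac{1-\eps}{2}\chi\av{UV},\qquad W'=-\eps RNW ,
\end{equation}
where the prime refers to slow time. By the discrete Gronwall inequality, the iterates converge to the solution of \eqref{avg} as $\mu\to0$, uniformly on bounded intervals of slow time. That solution is
\begin{equation}\label{sol}
W=(U^\lambda,V^\lambda),\qquad R=R_0-\frac{1-\eps}{\eps}\Phi(\lambda),\qquad
\lambda'=\eps R_0-(1-\eps)\Phi(\lambda),\quad\lambda(0)=0 .
\end{equation}
From \eqref{N} we also have
\begin{equation}\label{mono}
\frac{d}{d\lambda}\Bigl(e^{(n_1+n_2)\lambda}\av{U^\lambda V^\lambda}\Bigr)
=\Delta\,e^{(n_1+n_2)\lambda}\bigl\langle z(V^\lambda)^2+\phi(1-\phi)(U^\lambda)^2\bigr\rangle .
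\end{equation}
The right side has a fixed sign, so the set on which $d\Phi/d\lambda>0$ is an interval.

\emph{The case $\eps<\eps_c$.} Here $0<\eps R_0/(1-\eps)<\Phi^*$. So $\lambda$ tends to the first point $\lambda_*$ at which $\Phi=\eps R_0/(1-\eps)$, and $R\to0$ in \eqref{sol}. The derivative $d\Phi/d\lambda$ is positive somewhere before $\lambda_*$ and somewhere after it, and hence at $\lambda_*$.

Choose a ball around $(U^{\lambda_*},V^{\lambda_*})$ on which $\av{UV}\ge c$. While $W$ is in this ball and $R\le1$, each step of \eqref{map} multiplies $R$ by at most $e^{-c\eta}$ and moves $W$ by at most $K\eta R$, provided $\mu$ is small. Starting from $R=R_1$, the total displacement of $W$ is thus at most $KR_1$. At a large enough fixed slow time, and for all small $\mu$, the iterate lies within half the radius of the center, with $R_1\le1$ and $KR_1$ less than half the radius. It then never leaves the ball, and $R\to0$. By Theorem~\ref{t:two}, outcome (i) occurs.

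\emph{The case $\eps>\eps_c$.} Here $\lambda'\ge c$. So in \eqref{sol}, $W\to0$ and $R\to R_\infty=R_0-(1-\eps)\Phi(\infty)/\eps>0$. While $R_\infty/2\le R\le2R_\infty$ and $|W|\le1$, each step of \eqref{map} multiplies $|W|$ by at most $1-c\eta$ and changes $\ln R$ by at most $K\eta|W|^2$, provided $\mu$ is small. Starting from $W=W_1$, the total change of $\ln R$ is thus at most $K|W_1|^2$. Choosing first a large slow time and then a small $\mu$ makes $|W_1|$ and $|R-R_\infty|$ as small as we wish. Hence $R$ stays as close to $R_\infty$ as we wish from then on. Theorem~\ref{t:two} gives outcome (ii), with the stated amplitude. \done

\emph{Convergence created by the leak.} Let $\sigma>(r-1)/2$, so that $\phi>1/2$ at $p^*$ and $\Delta>0$. If $U^0=0$ and $V^0\neq0$, then \eqref{mono} gives $\Phi(1)>0$. By continuity, $\Phi^*>0$ also for $U^0=-\iota V^0$ with $\iota>0$ small. For $0<\eps<\eps_c$ and small $\mu$, this state converges to a fixed point.

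At $\eps=0$, on the other hand, the ratios are conserved. They satisfy
\[
\ln q^{ij}_{xy}=u_i-u_j+O(\delta^2),\qquad \ln q^{ij}_{yz}=(v_i-\phi u_i)-(v_j-\phi u_j)+O(\delta^2),
\]
and $\delta=O(\mu)$. Any interior fixed point with the same ratios therefore has $(u,v)=\mu(U^0,V^0)+O(\mu^2)$, and so $S<0$. By Theorem~\ref{t:stab}, the sealed trajectory converges to no interior fixed point.

\section*{Generalization to arbitrary games}

Eqs.~\eqref{logi}--\eqref{xi}, Section~B and Lemma~\ref{l:erode} do not use the form of the payoffs. They hold for Eq.~\eqref{dyn} with any finite set of strategies and any Lipschitz payoffs $P^a(p)$, on taking $\Pi=P$ and $s=t/\tau$. Let $\eps>0$, and consider a trajectory on which all $p_i^a$ stay bounded away from zero. If $\ell(\infty)<\infty$, it converges to a state where all strategies earn the same payoff. If $\ell(\infty)=\infty$, the groups become identical. In both cases the last term of \eqref{logp} is at most $\delta^2\dot\ell$ in absolute value, so the aggregate obeys the one-group replicator equation up to an error that is integrable in time. For a general game, staying away from the boundary is an assumption. For the optional PGG it is guaranteed by Theorem~\ref{t:floor}(a).

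\end{document}
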